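# When Gaussianization Breaks the Bridge: Exponential Loss of Overlap under Optimally Trained Autoregressive Warps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural bridge sampling estimates a rare-event probability along a ladder of distributions, each of which is first pushed toward a standard Gaussian by its own normalizing flow. This is meant to bring neighboring distributions closer together. We ask how far apart it can drive them, and find that the answer is exponential in the dimension $d$. Two densities can agree up to a factor $1\pm e^{-cd}$, have log-density Hessians arbitrarily close to the Gaussian one, and still have overlap at most $e^{-cd}$ after exactly optimal training. This holds for masked autoregressive flows, where the order of the exponent is sharp, and for every other regular finite-parameter choice of coordinate transformation. Linear whitening, in contrast, satisfies a dimension-free guarantee on the same distributions. We then give a problem with Gaussian inputs and a convex safety function on which warping raises the asymptotic relative variance from $O(\log(1/p))$ to a power of $1/p$, where $p$ is the failure probability.

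## 1 Introduction

Simulation-based testing of a safety-critical system requires estimating a small probability

$$p_\gamma:=\mathbb P_0(f(X)\le\gamma),$$

where $P_0$ is a known distribution of environments on $\mathbb R^d$ and $f$ scores the safety of a simulated run. Sinha, O'Kelly, Tedrake and Duchi [1] reach the failure region through the tilted distributions

$$P_\beta(dx):=Z_\beta^{-1}\exp\big(-\beta[f(x)-\gamma]_+\big)P_0(dx). \tag{1}$$

They estimate ratios of consecutive normalizing constants by bridge sampling. The error of each ratio is governed by the Bhattacharyya coefficient, or *overlap*, $G(P,P'):=\int\sqrt{dP\,dP'}$.

To improve the overlap, they fit a separate masked autoregressive flow (MAF) to each rung of the ladder, which sends $P$ to a more nearly Gaussian distribution $Q$. They state, without proof, that this reduces the Hellinger distance between neighbors. Equivalently,

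$$G(Q,Q')\ge G(P,P'). \tag{2}$$

Inequality (2) holds if the flows do nothing, and it holds if they Gaussianize exactly. Flows with a restricted architecture lie between these extremes. We ask: **how much overlap can separate Gaussianization destroy, when the distributions are benign and training is perfect?**

One might expect a mild loss at worst, since nearly equal distributions should receive nearly equal flows. The bridge, however, passes a sample through one flow and then through the *inverse* of the other. Inverting an autoregressive flow is a recursion of length $d$. We show that two such recursions can separate even when the distributions that define them are almost identical.

**Contributions and outline.** Section 2 describes the flows and our construction. Section 3 shows that the worst-case overlap after an optimal MAF is $e^{-\Theta(d)}$ in every Hessian neighborhood of the Gaussian. It also shows that no regular finite-parameter transformer avoids this loss, and that linear whitening does. Section 4 turns the construction into two rare-event problems. All proofs are in the appendices.

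### 1.1 Related work

**Warped bridges.** Meng and Wong [2] related the error of bridge sampling to overlap. Meng and Schilling [3] proposed improving the overlap by standardizing the two densities, and Jia and Seljak [4] used Gaussianizing flows for this purpose. The closest guarantee to (2) that we know is the Warp-U theorem of Wang and Meng [5]. It applies *one* stochastic map to both a target and its fitted approximation, so data processing controls every $f$-divergence. It does not compare two targets under their own separate maps. Xing [6] trains a single flow directly on a divergence between the two densities. We know of no earlier worst-case analysis of the overlap between separately Gaussianized distributions.

**Stability of flows.** MAFs are due to Papamakarios, Pavlakou and Murray [7]. Behrmann et al. [8] documented exploding inverses in invertible networks and gave Lipschitz bounds for their layers. Lee et al. [9] approximate well-conditioned log-concave distributions by well-conditioned deep coupling flows, using Gaussian padding. Chewi, Eichinger and Pooladian [10] study the stability of an exact transport map. A large derivative alone says nothing about overlap, since two exact Gaussianizations give overlap one. Our argument must separate the warped *laws*, up to exponentially small probabilities.

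**Ideas used in the construction.** Lemma 6 uses the classical fact that a bounded harmonic function can have an unbounded conjugate. Its matrix counterpart is the unboundedness of triangular truncation [11, 12]. That reducing the gain can destabilize a feedback loop is familiar from the study of gain margins in control [13].

## 2 Proposed construction

**Optimally trained warps.** An autoregressive flow has the form

$$W(x)_i=w_{\eta_i(x_{<i})}(x_i).$$

The *transformer* $w_\eta$ is an increasing diffeomorphism of $\mathbb R$, jointly smooth in $(\eta,x)$. Its parameter ranges over an open subset of a Euclidean space of positive finite dimension, and $w_0=\mathrm{id}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $q_\eta:=\varphi(w_\eta)w_\eta'$. We call the transformer *regular* if it satisfies the usual conditions of parametric statistics:

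- **(R1)** Under $\varphi$, the score $u:=\nabla_\eta\log q_\eta|_{\eta=0}$ has mean zero and finite, nonsingular covariance $\mathcal I$.
- **(R2)** The function $\eta\mapsto D_{\rm KL}(\varphi\|q_\eta)$ is $C^2$ near $0$, with Hessian $\mathcal I$ at $0$.
- **(R3)** If $G(q_\eta,\varphi)\to1$, then $\eta\to0$.

A MAF uses the affine transformer $e^{\eta_1}x+\eta_2$, which is regular. It remains regular if we add any finite number of linearly independent, smooth, compactly supported basis functions, with coefficients restricted so that $w_\eta'>0$.

We allow the *conditioners* $\eta_i(\cdot)$ to be arbitrary functions, and we minimize the population objective of [1], namely $D_{\rm KL}(W_\#P\|\mathcal N(0,I))$. By the chain rule, the optimum is

$$\eta_i(x_{<i})=\operatorname*{argmin}_\eta D_{\rm KL}\big(P(dx_i\mid x_{<i})\,\|\,q_\eta\big).$$

This minimizer exists and is unique wherever we use it. We write $W_P$ for the optimal flow and $Q:=(W_P)_\#P$ for the warped law, with matching subscripts and superscripts.

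For a MAF, $W_P$ subtracts the conditional mean and divides by the conditional standard deviation. A stack of MAF layers with a common ordering is again a MAF, so such stacks are included.

Our construction starts from a product of one-dimensional densities $\nu$, usually $\nu=\varphi$, and has three parts.

**A statistic to which the flow responds by half.** Let $g$ have mean zero and variance one under $\nu$. Tilting $\nu$ by $e^{\theta g}$ changes the mean of $g$ by $\theta+o(\theta)$. We can try to reproduce this tilt by applying the transformer fitted to $\nu$ and then inverting the one fitted to the tilted density. A finite-parameter transformer reproduces only part of it. We choose a smooth, compactly supported $g$ whose mean then changes by $\theta/2+o(\theta)$ (Lemma 5).

**An amplifying block.** Fix a small $\epsilon>0$. Lemma 6 gives a unit lower-triangular matrix $F\in\mathbb R^{\ell\times\ell}$ with singular values in $[e^{-\epsilon},e^\epsilon]$ and

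$$\big|\big((I+F)^{-1}\big)_{\ell1}\big|\ge4/\epsilon. \tag{3}$$

Divide $\ell m$ coordinates into $\ell$ consecutive stages of size $m$, and set

$$S_j(x):=m^{-1/2}\sum_{i\in\text{stage }j}g(x_i),\qquad r:=m^{1/4}.$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $z=(a,\sigma)\in\mathbb R\times\mathbb R^\ell$, define

$$\vartheta(z):=\epsilon ae_1-(F-I)\sigma,\qquad \Psi_\infty(z):=\tfrac12|\sigma-\vartheta(z)|^2-\tfrac12|\sigma|^2,\qquad \Psi(z):=\chi(|z|^2/r^2)\Psi_\infty(z).$$

The block with input $a$, and its output, are

$$B_a(dx)\propto e^{-\Psi(a,S(x))}\prod_i\nu(x_i)\,dx,\qquad R(x):=\pm r\tanh(S_\ell(x)/r)-\text{const}.$$

The sign is that of the matrix entry in (3), and the constant makes $\mathbb E_{B_0}R=0$.

For large $m$, the true mean of $S$ responds to $a$ at rate approximately $\epsilon F^{-1}e_1$, which is small. The flows pass on half of the response at each stage. Their response therefore solves $\dot S=\frac12\vartheta(1,\dot S)$, which gives $\dot S=\epsilon(I+F)^{-1}e_1$. By (3), they amplify the input (Lemma 7).

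**Feedback.** We connect $n$ blocks through a slowly moving scalar state.

> **Algorithm 1** (drawing a sample from $P^a$)
>
> **Input:** initial state $a_1=a\in[-1,1]$, step size $\delta\in(0,1)$
>
> **for** $t=1$ to $n$: draw $x^t\sim B_{a_t}$ and set $a_{t+1}\leftarrow(1-\delta)a_t+\delta R(x^t)$
>
> **Return** $(x^1,\dots,x^n)$

The true process forgets its initial state. Two inverse flows driven by the same latent vector instead amplify any difference between their states. This produces a test that distinguishes the warped laws (Lemma 9).

## 3 Performance analysis

Let $\mathcal C_\kappa$ denote the distributions on $\mathbb R^d$ with density $e^{-U}$, where $U$ is $C^2$ and $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$.

**Theorem 1.** *Fix any regular transformer and any $\kappa>1$. There is $c>0$ such that, for every sufficiently large $d$, some $P,P'\in\mathcal C_\kappa$ satisfy*

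$$\sup_x\Big|\log\frac{dP}{dP'}(x)\Big|\le e^{-cd}\qquad\text{and}\qquad G(Q,Q')\le e^{-cd}.$$

The next result gives a matching bound for MAFs and a comparison with linear warps.

**Proposition 2.**

*(a) If $P,P'$ have positive log-concave densities, their optimal MAF warps satisfy $G(Q,Q')\ge72^{-d}$.*

*(b) Let $P,P'\in\mathcal C_\kappa$. Warp each instead by $x\mapsto L^{-1}(x-\mu)$, where $\mu$ is its mean and $L$ is the Cholesky factor of its covariance. Then $G(Q,Q')\ge G(P,P')^{17\kappa^6}$.*

The proofs are in Appendix B. Together, the results show that the worst overlap after MAF training, among pairs in $\mathcal C_\kappa$ with $G(P,P')\ge\theta$, is $e^{-\Theta(d)}$ for all fixed $\kappa>1$ and $\theta<1$. At $\kappa=1$ the distributions are Gaussian and the warped overlap is one. There is thus no range of condition numbers above one in which MAFs are safe.

The effect is also not monotone in the expressiveness of the warp. On the pair in Theorem 1, linear whitening leaves the overlap exponentially close to one, and exact Gaussianization makes it equal to one. The optimal MAF achieves a training loss between these two, yet leaves exponentially small overlap.

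Changing the bridge function does not help. With $N$ independent samples from each of two densities $q,q'$, the optimal bridge has asymptotic relative variance $\frac2N(\mathcal H^{-1}-1)$, where $\mathcal H=\int2qq'/(q+q')$ [2]. The harmonic mean is at most the geometric mean, so $\mathcal H\le G$.

**Overall efficiency.** Fix $0<\alpha<s<1$, and suppose $p_\gamma<s$. The population version of the ladder in [1] chooses $0=\beta_0<\dots<\beta_K$ so that

$$Z_{\beta_k}=\max\{\alpha^k,p_\gamma/s\},$$

where $K$ is the least integer with $\alpha^K\le p_\gamma/s$. Let $G_k$ be the overlap of rungs $k-1$ and $k$, and let $\widetilde G_k$ be that of rungs $k-1$ and $k+1$. The asymptotic relative mean-square error in [1, Proposition 1] can be rearranged as $\mathcal V/N$, where

$$\mathcal V=(G_1^{-2}-1)+(G_K^{-2}-1)+\frac{1-s}{s}+\sum_{k=1}^{K-1}\Big(G_k^{-2}+G_{k+1}^{-2}-\frac{2\widetilde G_k}{G_kG_{k+1}}\Big).$$

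We write $\mathcal V_{\rm plain}$ and $\mathcal V_{\rm warp}$ for its values without and with warping.

The unnormalized densities in (1) decrease with $\beta$. Without warping, this gives $G_k^2\ge Z_{\beta_k}/Z_{\beta_{k-1}}\ge\alpha$. In either case, the $k$th summand is at least $(1-\widetilde G_k)(G_k^{-2}+G_{k+1}^{-2})$. Hence

$$\mathcal V_{\rm plain}\le\frac{2K}{\alpha}+\frac1s,\qquad \mathcal V_{\rm warp}\ge\frac{1-\widetilde G_k}{G_k^2}\quad(1\le k<K), \tag{4}$$

where the second bound uses the warped overlaps. The plain estimator therefore has a logarithmic variance bound on every problem. We next show that the warped estimator does not.

## 4 Examples

Both examples use optimal MAFs, and both are proved in Appendix C.

**A failure determined by one coordinate.** In the first problem, the failure probability and the entire plain estimator are independent of the dimension.

**Theorem 3.** *Fix $\kappa>1$ and let $f(x)=x_1$. There are $c>0$ and, for every large $d$, a distribution $P_0\in\mathcal C_\kappa$ with standard normal first marginal such that the following holds. For any fixed $\gamma,\bar\beta$ and all sufficiently large $d$,*

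$$G(Q_\beta,Q_{\beta'})\le e^{-cd}\quad\text{whenever }\beta,\beta'\in[0,\bar\beta]\text{ and }|\beta-\beta'|\ge e^{-cd}.$$

*In particular, if $p_\gamma=\Phi(\gamma)<s\alpha^2$, then $\mathcal V_{\rm plain}$ does not depend on $d$, while $\mathcal V_{\rm warp}\ge e^{cd}$ for large $d$.*

The usual remedy for poor overlap is to insert more rungs. Here exponentially many would be needed.

**Gaussian inputs and a convex safety function.** In Theorem 3, a user who knows $P_0$ could Gaussianize it exactly before starting. The second problem removes this option.

**Theorem 4.** *There is $c>0$ such that, for every sufficiently large $d$, some convex $f:\mathbb R^{d+1}\to\mathbb R$, with $P_0=\mathcal N(0,I)$ and $\gamma=0$, satisfies*

$$\log(1/p_\gamma)=\Theta(d),\qquad \mathcal V_{\rm plain}=O(\log(1/p_\gamma)),\qquad \mathcal V_{\rm warp}\ge p_\gamma^{-c}.$$

Every rung of this ladder is strongly log-concave. The loss occurs with exact sampling and exact training.

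## 5 Conclusion

Moving two distributions closer to a Gaussian can move them exponentially far from each other. For autoregressive flows, neither near-Gaussian curvature nor a richer regular transformer prevents this.

Our results concern population optima in a fixed ordering. They do not cover stacks that permute coordinates between layers, or an ordering chosen to suit the distribution. The constants $c$ are very small and have not been optimized, so we make no claim about the experiments in [1]. Whether some ordering always avoids the loss remains open.

## Broader Impact

A low training loss should not be treated as evidence that a warped safety estimate is accurate. The failure described here can be detected. On independent batches not used in training, the product of the two sample averages in the geometric bridge has expectation $G_k^2$. By Markov's inequality, it is small with high probability whenever the overlap has collapsed. A tester can then use the plain bridge, whose function values are already available.

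## A The amplifying block

Besides the Hoeffding and Azuma inequalities, we use the following published facts.

- If $P=e^{-U}$ and $\nabla^2U\succeq\lambda I$, then $\operatorname{Var}_P(h)\le\lambda^{-1}\mathbb E_P|\nabla h|^2$ [14].
- Under the same assumption, the Wasserstein distance satisfies $\mathsf W_2(\Pi,P)^2\le2\lambda^{-1}D_{\rm KL}(\Pi\|P)$ for every $\Pi$ [15].
- A log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$ [16, Section 5].

We treat two settings together. In **setting A**, $\nu=\varphi$ and the transformer is regular. In **setting B**, $\nu(x)\propto\exp(-x^2/2-\cosh x)$ and the transformer is affine. In both, $-(\log\nu)''\ge1$.

**Lemma 5.** *There is $g\in C_c^\infty(\mathbb R)$, with $\mathbb E_\nu g=0$ and $\mathbb E_\nu g^2=1$, that has the following properties. Put $\bar g:=\|g\|_\infty$. For $\psi$ near zero in $C[-\bar g,\bar g]$, the density $\nu_\psi\propto\nu e^{\psi(g)}$ has a unique optimal parameter $\eta[\psi]$, and $\psi\mapsto\eta[\psi]$ is $C^1$. Moreover,*

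$$\omega(x):=\frac{d}{d\theta}\Big|_{\theta=0}g\big(w^{-1}_{\eta[\theta\,\mathrm{id}]}(w_{\eta[0]}(x))\big)\qquad\text{satisfies}\qquad\mathbb E_\nu\omega=\tfrac12.$$

*Proof.* In setting A, first fix any $g\in C_c^\infty$ with mean zero and variance one. We have $D_{\rm KL}(\nu_\psi\|q_0)\to0$ as $\psi\to0$, and relative entropy dominates squared Hellinger distance. By (R3), for small $\psi$ every parameter outside a given ball about zero is therefore worse than zero.

On this ball, up to an additive constant and a positive factor, the objective is

$$D_{\rm KL}(\varphi\|q_\eta)-\int\big(e^{\psi(g)-\psi(0)}-1\big)\varphi\log q_\eta.$$

The integral is over the compact support of $g$. By (R2), the objective is $C^2$, and it is strongly convex in $\eta$ when the ball and $\psi$ are small. The implicit function theorem gives the $C^1$ minimizer, with $D\eta[0](\mathrm{id})=\mathcal I^{-1}\mathbb E[gu]$.

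Let $v:=-\nabla_\eta w_\eta|_{\eta=0}$. Then $u=xv-v'$, so Gaussian integration by parts gives $\mathbb E[g'v]=\mathbb E[gu]$. Since $\omega=g'v^\top\mathcal I^{-1}\mathbb E[gu]$,

$$\mathbb E\omega=\mathbb E[gu]^\top\mathcal I^{-1}\mathbb E[gu].$$

This is the squared norm of the projection of $g$ onto the span of the components of $u$. It takes the value zero because that span is finite-dimensional. It approaches one because mean-zero $C_c^\infty$ functions are dense among mean-zero functions in $L^2(\varphi)$. The admissible $g$ form a path-connected set, so the value $1/2$ is attained.

In setting B, the fit is given by the mean and standard deviation, which are smooth in $\psi$. For odd $g$, their derivatives along $\psi=\theta\,\mathrm{id}$ are $\mathbb E[xg]$ and zero. Thus $\mathbb E\omega=\mathbb E[g']\mathbb E[xg]$. This vanishes when $g\perp x$ and tends to one along normalized smooth truncations of $x$. The same continuity argument applies. ∎

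**Lemma 6.** *For every $\epsilon\in(0,1]$, there is a real unit lower-triangular matrix $F$ that satisfies (3) and has singular values in $[e^{-\epsilon},e^\epsilon]$.*

*Proof.* For a power series $h$, let $[h]$ be the $\ell\times\ell$ lower-triangular Toeplitz matrix of its first $\ell$ coefficients. The map $h\mapsto[h]$ preserves sums and products. If $h$ is holomorphic on the unit disc, Parseval's identity gives $\|[h]\|\le\sup|h|$.

Take $h(\zeta)=\exp(\epsilon\arctan\zeta)$ and $F=[h]$. The coefficients are real and $h(0)=1$. Since $|\operatorname{Re}\arctan\zeta|<\pi/4$ on the disc, both $\|F\|$ and $\|F^{-1}\|$ are at most $e^\epsilon$.

On the other hand, $h(i\tanh(\pi/\epsilon))=-1$. The series of $1/(1+h)$ therefore has radius of convergence less than one, so its coefficients are unbounded. The entry in (3) is its coefficient of degree $\ell-1$, and we choose $\ell$ accordingly. ∎

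From now on, $C$ denotes constants that depend only on $\nu$, the transformer, $g$ and $\chi$. We choose $\epsilon$ first, then $\ell$, then $m$, then $\delta$, and finally let $d$ grow. Write $W_a:=W_{B_a}$, and write the density of $B_a$ as $e^{-\Gamma_0(a,x)}\prod_i\nu(x_i)$.

**Lemma 7.** *For sufficiently small $\epsilon$, and then sufficiently large $m$, the following hold.*

*(i) $|\Gamma_0|\le C\epsilon m$, $|\partial_a\Gamma_0|\le C\epsilon r$, $|\partial_{x_i}\Gamma_0|\le C\epsilon$ and $\|\nabla^2_{(a,x)}\Gamma_0\|\le C\epsilon$.*

*(ii) $|R|\le2r$, $|\nabla R|\le C$, $|\partial_iR|\le C/r$ and $\|\nabla^2R\|\le C/r$. Also $|\mathbb E_{B_a}R|\le|a|/2$ for all $a$.*

*(iii) There are $M\ge3$, $\rho>0$ and a function $D$ with $|D|\le M$ such that, for all $a,a',x$,*

$$R\big(W_{a'}^{-1}(W_a(x))\big)-R(x)=(a'-a)D(a,a',x),$$

*and $\mathbb E_{B_a}D(a,a',\cdot)\ge3$ whenever $|a|,|a'|\le\rho$.*

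*Proof.* **Step 1: uniform bounds.** The quadratic form $\Psi_\infty=\frac12|F\sigma-\epsilon ae_1|^2-\frac12|\sigma|^2$ has norm at most $C\epsilon$. Hence

$$|\Psi|\le C\epsilon\min(|z|,r)^2,\qquad|\nabla\Psi|\le C\epsilon\min(|z|,r),\qquad\|\nabla^2\Psi\|\le C\epsilon. \tag{5}$$

Let $S^{(i)}$ be the contribution of the first $i$ coordinates to $S$, and put $\xi_i:=S-S^{(i)}$. With the expectation taken under the product measure, define

$$h_i(a,\sigma):=\mathbb E\exp\big(-\Psi(a,\sigma+\xi_i)\big).$$

The Jacobian of $\xi_i$ has norm at most $\|g'\|_\infty$, because its rows have disjoint supports. The $x$-Hessian of $\Psi(a,\sigma+\xi_i)$ therefore has norm at most $C\epsilon(1+r/\sqrt m)$. For small $\epsilon$, the product measure tilted by $e^{-\Psi(a,\sigma+\xi_i)}$ is $\frac12$-strongly log-concave.

Under that measure, $\nabla\log h_i=-\mathbb E\nabla\Psi$ and $\nabla^2\log h_i=\operatorname{Cov}(\nabla\Psi)-\mathbb E\nabla^2\Psi$. The variance inequality and (5) give

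$$|\nabla\log h_i|\le C\epsilon r,\qquad\|\nabla^2\log h_i\|\le C\epsilon. \tag{6}$$

Since $\Gamma_0=\Psi(a,S)+\log h_0(a,0)$, this proves (i). The bounds on $R$ follow by differentiation. Finally, $\frac d{da}\mathbb E_{B_a}R=-\operatorname{Cov}_{B_a}(R,\partial_a\Psi)$ has absolute value at most $C\epsilon\le1/2$, which proves (ii).

**Step 2: the limiting conditionals.** Let $E_j$ be the subspace of points $(a,\sigma)$ with $\sigma_{j+1}=\dots=\sigma_\ell=0$. We claim that, as $m\to\infty$,

$$\dot z\cdot\nabla\partial_{\sigma_j}\log h_i(z)-\vartheta_j(\dot z)\longrightarrow0, \tag{7}$$

uniformly over indices $i$ in stage $j$ and over $z,\dot z$ in bounded subsets of $E_j$.

It suffices to consider sequences along which $j$ is fixed and $z$, $\dot z$ and $\tau:=(jm-i)/m$ converge. By the central limit theorem, $\xi_i$ converges in law to a centered Gaussian with independent coordinates. Their variances are zero before coordinate $j$, $\tau$ at $j$, and one after $j$.

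Hoeffding's lemma gives $\mathbb E\exp(|\xi_i|^2/(4\bar g^2))\le2^{\ell/2}$. By (5), for small $\epsilon$ the integrand of $h_i$ and its first two derivatives are bounded in $L^2$. Also, $\Psi=\Psi_\infty$ on any fixed ball for large $m$. Thus $h_i$ and these derivatives converge to those of the corresponding Gaussian integral $h$ of

$$e^{-\Psi_\infty}=\prod_{j'=1}^{\ell}\exp\big(\vartheta_{j'}\sigma_{j'}-\tfrac12\vartheta_{j'}^2\big).$$

Each $\vartheta_{j'}$ depends only on $a$ and $\sigma_{<j'}$. For $z\in E_j$, integrating coordinates $\ell,\ell-1,\dots,j$ in this order gives

$$\log h(z)=\sum_{j'<j}\big(\vartheta_{j'}\sigma_{j'}-\tfrac12\vartheta_{j'}^2\big)+\vartheta_j\sigma_j-\tfrac{1-\tau}2\vartheta_j^2.$$

So $\partial_{\sigma_j}\log h=\vartheta_j$ on $E_j$, which proves (7). The same argument shows that $h_0(0,0)\to1$, and that the density of $B_0$ relative to the product measure is bounded in $L^2$ as $m\to\infty$.

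**Step 3: differentiating the inverse flow.** Put $z_i:=(a,S^{(i)})$, and let $e_j$ also denote the $\sigma_j$ direction. For $i$ in stage $j$, the conditional density of $x_i$ under $B_a$ is $\nu_{\psi_i}$, where

$$\psi_i(t)=\log h_i(z_{i-1}+m^{-1/2}te_j)-\log h_i(z_{i-1}).$$

By (6), $\|\psi_i\|_\infty\le C\epsilon m^{-1/4}$. Lemma 5 therefore applies to every conditional once $m$ is large.

Fix $y$, put $x=W_a^{-1}(y)$, and use dots for derivatives in $a$. Then $\dot z_{i-1}\in E_j$ and

$$\dot\psi_i(t)=m^{-1/2}\int_0^t\dot z_{i-1}\cdot\nabla\partial_{\sigma_j}\log h_i(z_{i-1}+m^{-1/2}t'e_j)\,dt'.$$

The chain rule gives $\dot z_i-\dot z_{i-1}=m^{-1/2}\mathcal L_{\psi_i,x_i}(\dot\psi_i)e_j$, where

$$\mathcal L_{\psi,x}(\dot\psi):=-g'(x)\,\frac{\nabla_\eta w_\eta(x)}{w_\eta'(x)}\Big|_{\eta=\eta[\psi]}\cdot D\eta[\psi](\dot\psi).$$

Because $g'$ has compact support, these linear functionals are uniformly bounded. They converge in norm to $\mathcal L_{0,x}$ as $\psi\to0$, uniformly in $x$, and $\mathcal L_{0,x}(\mathrm{id})=\omega(x)$. By (6), $|\dot z_i-\dot z_{i-1}|\le C|\dot z_{i-1}|/m$. Therefore

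$$|\dot z_i|\le e^{C\ell}\qquad\text{for all }a,y,i. \tag{8}$$

Throughout stage $j$, we have $\vartheta_j(\dot z_{i-1})=\vartheta_j(1,\dot S)$. Summing the increments and using (7) gives

$$\dot S_j=\Big(\frac1m\sum_{i\in\text{stage }j}\omega(x_i)\Big)\vartheta_j(1,\dot S)+o(1),$$

uniformly over trajectories on which $\max_i|z_i|$ is bounded by a fixed constant.

**Step 4: the response at zero.** Take $a=0$ and $x\sim B_0$. Under the product measure, $\max_i|z_i|$ is tight by Kolmogorov's inequality, and each stage average of $\omega$ tends to $1/2$ in probability. The $L^2$ bound from Step 2 transfers both statements to $B_0$.

Hence $\dot S-\frac12\vartheta(1,\dot S)\to0$, or equivalently $\dot S\to\epsilon(I+F)^{-1}e_1$, in probability. By (3) and (8), the derivative $\dot R=\pm\operatorname{sech}^2(S_\ell/r)\dot S_\ell$ is bounded and converges in probability to a number that is at least $4$. Fix $m$ large enough that $\mathbb E_{B_0}\dot R>3$.

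Define $D(a,a',x)$ as the average of $\partial_bR(W_b^{-1}(W_a(x)))$ over $b$ between $a$ and $a'$, taking its value at $b=a$ when $a'=a$. This function is continuous, and it is bounded by (8). Its mean under $B_a$ is continuous in $(a,a')$ and exceeds $3$ at $(0,0)$. This proves (iii). ∎

## B Performance analysis

Fix $\delta>0$ with

$$\delta(M+1)^2\le\tfrac14,\qquad16r^2\delta\le\frac{\rho^2}{12M}. \tag{9}$$

In addition to $P^a$, we use a distribution $\bar P$ with a random initial state. It first draws $x_1\sim\nu$, and then runs Algorithm 1 from

$$a_1=\delta R_0(x_1),\qquad R_0(x_1):=\frac{\arctan x_1}{2r}.$$

In dimension $d$, take $n=\lfloor(d-1)/(\ell m)\rfloor$ and fill any remaining coordinates with independent draws from $\nu$. These coordinates do not affect any overlap. All states satisfy $|a_t|\le2r$. Constants $c>0$ below may depend on the chosen parameters, but not on $d$.

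### B.1 Proof of Theorem 1

**Lemma 8.** *Both $P^a$ and $\bar P$ have densities $e^{-\Gamma(x)}\prod_i\nu(x_i)$ with*

$$|\Gamma|\le C\epsilon d,\qquad|\partial_i\Gamma|\le C\epsilon,\qquad\|\nabla^2\Gamma\|\le C\epsilon.$$

*Moreover, $|\log(dP^a/dP^{a'})|\le C\epsilon r|a-a'|/\delta$.*

*Proof.* We have $\Gamma=\sum_t\Gamma_0(a_t,x^t)$. Up to terms independent of $x$, the state sequence is the convolution of the outputs with the kernel $\delta(1-\delta)^t$, $t\ge0$, whose mass is one. For $\bar P$, the outputs include $R_0$, which obeys the same derivative bounds as $R$.

Differentiate along a line with unit direction. By Lemma 7(ii) and Young's convolution inequality,

$$\sum_t\dot a_t^2\le C,\qquad\sum_t|\ddot a_t|\le C/r,\qquad\sum_t|\partial_ia_t|\le C/r.$$

The chain rule and Lemma 7(i) give

$$|\ddot\Gamma|\le C\epsilon\Big(1+\sum_t\dot a_t^2\Big)+C\epsilon r\sum_t|\ddot a_t|\le C\epsilon.$$

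They likewise give the bounds on $\Gamma$ and $\partial_i\Gamma$. Finally, at a fixed $x$, changing the initial state changes $a_t$ by $(1-\delta)^{t-1}(a'-a)$. Summing the bound on $\partial_a\Gamma_0$ proves the last claim. ∎

**Lemma 9.** *For large $n$, if $a,a'\in[-1,1]$ and $|a-a'|\ge e^{-\delta n/3}$, then $G(Q^a,Q^{a'})\le e^{-cn}$.*

*Proof.* The optimal flow for $P^a$ applies $W_{a_t}$ to block $t$. A latent vector $y=(y^1,\dots,y^n)$ therefore determines a trajectory through

$$x^t=W_{a_t}^{-1}(y^t),\qquad a_{t+1}=(1-\delta)a_t+\delta R(x^t).$$

Let $\mathcal A$ be the set of $y$ for which this trajectory has $|a_t|>\rho$ for at most $n/(4M)$ indices $t\le n$. Define $a_t'$ and $\mathcal A'$ in the same way, starting from $a'$. We show that $\mathcal A'$ is likely under $Q^{a'}$ and unlikely under $Q^a$.

*Each process usually stays near zero under its own law.* Let $y\sim Q^a$, so that $x\sim P^a$. Write $\mathbb E_t$ for expectation conditional on the blocks before $t$, and put $R_t=R(x^t)$. Then

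$$a_{t+1}^2\le a_t^2+2\delta a_t(R_t-a_t)+16r^2\delta^2.$$

Lemma 7(ii) gives $\mathbb E_t[a_t(R_t-a_t)]\le-a_t^2/2$. Summing yields

$$\sum_{t\le n}a_t^2\le\frac1\delta+2\sum_{t\le n}a_t(R_t-\mathbb E_tR_t)+16r^2\delta n.$$

For large $n$, (9) and Azuma's inequality bound each of the three terms by $\rho^2n/(12M)$, except with probability $e^{-cn}$. Thus $Q^a(\mathcal A^c)\le e^{-cn}$, and similarly $Q^{a'}(\mathcal A'^c)\le e^{-cn}$.

*The two processes rarely both stay near zero.* Keep $y\sim Q^a$, and put $\Delta_t=a_t'-a_t$. Both states are determined by the earlier blocks. Lemma 7(iii) gives

$$\Delta_{t+1}=\big(1+\delta(D_t-1)\big)\Delta_t,\qquad D_t:=D(a_t,a_t',x^t).$$

On $\mathcal A\cap\mathcal A'$, both states lie in $[-\rho,\rho]$ at all but $n/(2M)$ indices. On this event,

$$\sum_t\mathbb E_tD_t\ge3n-\frac{(M+3)n}{2M}\ge2n.$$

By Azuma's inequality, $\sum_t(D_t-\mathbb E_tD_t)\ge-n/4$ except with probability $e^{-cn}$. Suppose this bound holds at some $y\in\mathcal A\cap\mathcal A'$. Using $\log(1+b)\ge b-b^2$ for $|b|\le1/2$, together with (9), we obtain

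$$\log\frac{|\Delta_{n+1}|}{|\Delta_1|}\ge\delta\sum_t\Big(D_t-\frac54\Big)\ge\frac{\delta n}2.$$

Then $|\Delta_{n+1}|\ge e^{\delta n/6}$, which contradicts $|\Delta_{n+1}|\le4r$ for large $n$. Hence $Q^a(\mathcal A\cap\mathcal A')\le e^{-cn}$, and so $Q^a(\mathcal A')\le2e^{-cn}$.

Applying Cauchy–Schwarz on $\mathcal A'$ and on its complement gives

$$G(Q^a,Q^{a'})\le\sqrt{Q^a(\mathcal A')}+\sqrt{Q^{a'}(\mathcal A'^c)}.$$

Decreasing $c$ completes the proof. ∎

To prove Theorem 1, work in setting A and choose $\epsilon$ so small that $C\epsilon\le1-1/\kappa$ in Lemma 8. Take $P=P^0$ and $P'=P^a$ with $a=e^{-\delta n/3}$. Lemma 8 shows that both lie in $\mathcal C_\kappa$ and that their log-density ratio is exponentially small in $n$. Lemma 9 bounds their warped overlap. Since $n=\Theta(d)$, the theorem follows. ∎

### B.2 Proof of Proposition 2

**(a)** Marginals and conditionals of log-concave densities are log-concave. Under either warped law, $y_i$ given $y_{<i}$ is therefore log-concave with mean zero and variance one. Both joint densities are at least $16^{-d}$ on $[-1/9,1/9]^d$. Integrating over this cube gives $72^{-d}$.

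**(b)** A common rescaling gives $I\preceq\nabla^2U,\nabla^2U'\preceq\bar\kappa I$, where $\bar\kappa=\kappa^2$. The geometric bridge $\Pi\propto\sqrt{dP\,dP'}$ satisfies the same bounds. All three covariance matrices lie between $I/\bar\kappa$ and $I$, by the Cramér–Rao and variance inequalities.

Let $\widehat\Pi$ be the whitened version of $\Pi$. Direct calculation and Jensen's inequality give, respectively,

$$-2\log G(P,P')=D_{\rm KL}(\Pi\|P)+D_{\rm KL}(\Pi\|P'),$$

$$-2\log G(Q,Q')\le D_{\rm KL}(\widehat\Pi\|Q)+D_{\rm KL}(\widehat\Pi\|Q').$$

By symmetry, it suffices to prove $D_{\rm KL}(\widehat\Pi\|Q)\le17\bar\kappa^3D_{\rm KL}(\Pi\|P)$.

Couple $X\sim\Pi$ and $Y\sim P$ so that $\mathsf w^2:=\mathbb E|X-Y|^2\le2D_{\rm KL}(\Pi\|P)$. The means differ by at most $\mathsf w$. For the centered variables $\tilde X,\tilde Y$,

$$\Sigma_\Pi-\Sigma_P=\mathbb E\big[(\tilde X-\tilde Y)\tilde X^\top+\tilde Y(\tilde X-\tilde Y)^\top\big].$$

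Both covariances are at most $I$, so $\|\Sigma_\Pi-\Sigma_P\|_F\le2\mathsf w$.

Along the segment between the covariances, the lower-triangular matrix $L^{-1}\dot L$ and its transpose sum to $L^{-1}\dot\Sigma L^{-\top}$. Thus $\|\dot L\|_F\le\bar\kappa\|\dot\Sigma\|_F/\sqrt2$, and

$$\Upsilon^2:=|\mu_P-\mu_\Pi|^2+\|L_P-L_\Pi\|_F^2\le3\bar\kappa^2\mathsf w^2.$$

Put $A=L_PL_\Pi^{-1}-I$ and $v(x)=\mu_P-\mu_\Pi+A(x-\mu_\Pi)$. Then $\mathbb E|v(X)|^2=\Upsilon^2$ and $\|A\|_F\le\sqrt{\bar\kappa}\,\Upsilon$. By a change of variables,

$$\begin{aligned}D_{\rm KL}(\widehat\Pi\|Q)-D_{\rm KL}(\Pi\|P)&=\mathbb E\big[U(X+v(X))-U(X)\big]-\log\det(I+A)\\&\le\mathbb E\langle\nabla U(X),v(X)\rangle+\tfrac12\bar\kappa\Upsilon^2-\log\det(I+A).\end{aligned}$$

Integration by parts gives $\mathbb E\langle\nabla U(Y),v(Y)\rangle=\operatorname{tr}A$ and $\mathbb E\nabla U(Y)\nabla U(Y)^\top\preceq\bar\kappa I$. Consequently,

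$$\begin{aligned}\mathbb E\langle\nabla U(X),v(X)\rangle-\operatorname{tr}A&=\mathbb E\langle\nabla U(X)-\nabla U(Y),v(X)\rangle+\mathbb E\langle A^\top\nabla U(Y),X-Y\rangle\\&\le2\bar\kappa\mathsf w\Upsilon.\end{aligned}$$

The diagonal entries of both Cholesky factors are at least $\bar\kappa^{-1/2}$, so

$$\operatorname{tr}A-\log\det(I+A)\le\sum_i\frac{A_{ii}^2}{1+A_{ii}}\le\bar\kappa\Upsilon^2.$$

The increase in relative entropy is therefore at most

$$2\bar\kappa\mathsf w\Upsilon+\tfrac32\bar\kappa\Upsilon^2\le8\bar\kappa^3\mathsf w^2\le16\bar\kappa^3D_{\rm KL}(\Pi\|P),$$

as required. ∎

## C Details of the examples

Throughout this appendix the transformer is affine.

**Lemma 10.** *In either setting, let $\bar P_\beta\propto e^{-\beta[x_1-\gamma]_+}\bar P$. There is $c>0$ such that, for fixed $\gamma,\bar\beta$ and all large $d$,*

$$G(\bar Q_\beta,\bar Q_{\beta'})\le e^{-cd}\quad\text{whenever }\beta,\beta'\in[0,\bar\beta]\text{ and }|\beta-\beta'|\ge e^{-cd}.$$

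*Proof.* The tilt changes the first marginal and no later conditional. The mean $\mu_\beta$ and standard deviation $\varsigma_\beta$ of that marginal are bounded on $[0,\bar\beta]$. The derivative $d\mu_\beta/d\beta=-\operatorname{Cov}(x_1,[x_1-\gamma]_+)$ is continuous and strictly negative. Hence $|\mu_\beta-\mu_{\beta'}|\ge c_0|\beta-\beta'|$, with $c_0>0$ independent of $d$.

Given $y_1$, the warped blocks have laws $Q^a$ and $Q^{a'}$, where

$$a=\delta R_0(\mu_\beta+\varsigma_\beta y_1),\qquad a'=\delta R_0(\mu_{\beta'}+\varsigma_{\beta'}y_1).$$

Put $\lambda=e^{\delta n/20}$ and suppose $|\beta-\beta'|\ge1/\lambda$. Call $y_1$ *good* if

$$|y_1|\le\lambda\qquad\text{and}\qquad|\mu_\beta-\mu_{\beta'}+(\varsigma_\beta-\varsigma_{\beta'})y_1|\ge\lambda^{-3}.$$

For good $y_1$, the mean value theorem gives $|a-a'|=\Omega(\lambda^{-5})$. This exceeds $e^{-\delta n/3}$ for large $n$, so Lemma 9 applies.

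If some $y_1\in[-\lambda,\lambda]$ is not good, then $|\varsigma_\beta-\varsigma_{\beta'}|\ge c_0/(2\lambda^2)$. The set of such points therefore has length at most $4/(c_0\lambda)$. The density of $y_1$ is at most one, and Chebyshev's inequality gives $\mathbb P(|y_1|>\lambda)\le\lambda^{-2}$. Integrating the conditional overlaps, and using Cauchy–Schwarz on the points that are not good, gives

$$G(\bar Q_\beta,\bar Q_{\beta'})\le e^{-cn}+O(\lambda^{-1/2}).$$

The lemma follows because $n=\Theta(d)$. ∎

### C.1 Proof of Theorem 3

Take $P_0=\bar P$ in setting A, with $\epsilon$ small enough that Lemma 8 places it in $\mathcal C_\kappa$. Lemma 10 gives the first claim.

The ladder and its unwarped overlaps depend only on the first marginal, so they do not depend on $d$. If $p_\gamma<s\alpha^2$, then $K\ge3$. Apply Lemma 10 to the three fixed, distinct values $\beta_1,\beta_2,\beta_3$, and use (4) with $k=2$. ∎

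### C.2 Proof of Theorem 4

We realize $\bar P$ as the marginal of a Gaussian restricted to a convex set, and then make the ladder enforce this restriction first. Work in setting B, with $C\epsilon\le1/10$ in Lemma 8.

**The convex set.** Define

$$\mathcal E(x):=\sum_{i=1}^d\cosh x_i+\Gamma(x)+d.$$

The density of $\bar P$ is $\mathcal Z^{-1}e^{-\mathcal E(x)}\prod_i\varphi(x_i)$, where $\mathcal Z$ is a normalizing constant. Since $\sum_i\cosh x_i\le\mathcal E\le\sum_i\cosh x_i+2d$, the bound $\mathcal E\ge d$ and Jensen's inequality give $e^{-4d}\le\mathcal Z\le e^{-d}$.

We also have $\nabla^2\mathcal E\succeq0.9\operatorname{diag}(\cosh x_i)$ and $|\partial_i\mathcal E|\le1.1\cosh x_i$. By Cauchy–Schwarz,

$$\nabla\mathcal E\,\nabla\mathcal E^\top\preceq\tfrac32\,\mathcal E\,\nabla^2\mathcal E. \tag{10}$$

Define $b(t)$ by $1-\Phi(b(t))=e^{-t}$. The normal hazard rate $\mathfrak h=\varphi/(1-\Phi)$ satisfies $\mathfrak h(b)\ge b$ and $0<\mathfrak h'<1$. Since $b(t)^2\sim2t$, for large $t$ we have

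$$b'(t)>0,\qquad-\frac{b''(t)}{b'(t)}=\frac{\mathfrak h'(b(t))}{\mathfrak h(b(t))^2}\le\frac2{3t}.$$

Together with (10) and $\mathcal E\ge d$, this shows that $b\circ\mathcal E$ is convex for large $d$.

**The safety function.** Choose $\gamma_0$ with $\nu((-\infty,\gamma_0])=s\alpha^5$. For $\Lambda>0$, define

$$f_1=x_1-\gamma_0,\qquad f_2=\Lambda\big(b(\mathcal E(x))-x_{d+1}\big),\qquad f=\max\{f_1,f_2,f_1+f_2\}.$$

Then $f$ is convex and $[f]_+=[f_1]_++[f_2]_+$. For every $\Lambda$, the failure probability at threshold zero is $p_\gamma=s\alpha^5\mathcal Z$. Hence $\log(1/p_\gamma)=\Theta(d)$, and (4) gives the bound on $\mathcal V_{\rm plain}$.

**Three consecutive rungs.** After integrating out $x_{d+1}$, the unnormalized density of rung $\beta$ is

$$\prod_{i\le d}\varphi(x_i)\;e^{-\beta[x_1-\gamma_0]_+}\int\varphi(t)e^{-\beta\Lambda[b(\mathcal E(x))-t]_+}\,dt. \tag{11}$$

The integral differs from $e^{-\mathcal E(x)}$ by at most $1/(\beta\Lambda)$, uniformly in $x$. For $\beta>0$, letting $\Lambda\to\infty$ therefore gives

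$$Z_\beta\to\mathcal Z\,\zeta(\beta),\qquad\zeta(\beta):=\mathbb E_\nu e^{-\beta[x-\gamma_0]_+}.$$

The function $\zeta$ is independent of $d$, Lipschitz, and strictly decreasing from $1$ to $s\alpha^5$.

Choose $k$ with $\alpha^{k-1}/\mathcal Z\in(\alpha^2,\alpha]$. For $j\in\{k-1,k,k+1\}$, we have $\alpha^j/\mathcal Z\in(\alpha^4,\alpha]$. In particular, $\alpha^j>p_\gamma/s$, so $j<K$ and $Z_{\beta_j}=\alpha^j$. By monotonicity,

$$\beta_j\longrightarrow\beta_j^*:=\zeta^{-1}(\alpha^j/\mathcal Z)>0\qquad\text{as }\Lambda\to\infty.$$

These three limits are bounded and pairwise separated, uniformly in $d$. Lemma 10 gives $G(\bar Q_{\beta_i^*},\bar Q_{\beta_j^*})\le e^{-cd}$ for distinct $i,j\in\{k-1,k,k+1\}$.

Now fix $d$. The first $d$ components of each optimal MAF depend only on the marginal (11). By the uniform bound above, its conditional means and variances converge locally uniformly to those of $\bar P_{\beta_j^*}$, whose conditional variances are positive and continuous. The warped marginal densities thus converge pointwise to those of $\bar Q_{\beta_j^*}$, and hence in total variation by Scheffé's lemma.

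Overlap is continuous in total variation and can only increase under marginalization. For a sufficiently large finite $\Lambda$, the full warped rungs therefore satisfy $G_k,\widetilde G_k\le2e^{-cd}$. By (4), $\mathcal V_{\rm warp}\ge e^{cd}$ for large $d$. Since $\log(1/p_\gamma)\le5d$ for large $d$, this is at least $p_\gamma^{-c/5}$. ∎
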